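# SPARSE DESIGNS AND THE EQUIVALENCE THEOREM UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Gaivoronski and Fedorov (1984) characterized optimal continuous designs for $m$ parameters under $l$ linear constraints by an inequality with Lagrange multipliers. They showed that $m(m+1)/2+l+1$ supporting points suffice. This paper shows that the inequality can be met with relative tolerance $\varepsilon$, and the constraints exactly, with $O(l+m/\varepsilon)$ points.

The result holds for smooth homogeneous criteria satisfying a curvature condition, among them the D-, A- and linear criteria and Kiefer's criteria of fixed positive order. The design region is either finite, or compact with a strictly feasible design. For the D-criterion and Kiefer's criteria the order is best possible when $m$ is large in terms of $\varepsilon$. For the D-criterion we also obtain the explicit bound $m/\varepsilon+l+\sqrt{2lm/\varepsilon}$.

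## INTRODUCTION

Each distinct setting in an experiment has to be prepared and paid for, so designs with few settings are preferred. The experimenter must also respect several budgets and would like a simple check that the design is nearly optimal. We ask how many settings are needed to meet these demands together.

Consider observations with mean $\vartheta^Tf(x)$, where $\vartheta\in R^m$ and $x\in X$, and with uncorrelated errors of equal variance. A design is a probability measure $\xi$ on $X$. Put

$$M(\xi)=\int_X f(x)f^T(x)\,\xi(dx),\qquad \Phi(\xi)=\int_X\varphi(x)\,\xi(dx)\in R^l .$$

The design problem is

$$\min_{\xi\in\Xi}\Psi[M(\xi)],\qquad \Xi=\{\xi:\Phi(\xi)\le 0\}. \tag{1}$$

We write convex criteria on the logarithmic scale, so that $\Psi(cM)=\Psi(M)-\ln c$ for $c>0$, and we set

$$G(M)=-\nabla\Psi(M),\qquad \delta(x,\xi)=f^T(x)\,G[M(\xi)]\,f(x).$$

Homogeneity gives $\operatorname{tr}G(M)M=1$. The D-criterion is $\Psi(M)=-m^{-1}\ln|M|$. For it $\delta=d/m$, where $d(x,\xi)=f^T(x)M^{-1}(\xi)f(x)$.

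Call a design $\xi\in\Xi$ with nonsingular $M(\xi)$ *$\varepsilon$-certified* if there is a vector $u\ge0$ such that

$$u^T\Phi(\xi)=0,\qquad (1-\varepsilon)\,\delta(x,\xi)\le 1+u^T\varphi(x)\quad\text{for all }x\in X. \tag{2}$$

For $\varepsilon=0$ this is the optimality condition in Theorems 2–4 of Gaivoronski and Fedorov (1984), which extends the theorem of Kiefer and Wolfowitz (1960); see also Cook and Fedorov (1995). Their Theorem 1 uses Carathéodory's theorem to reduce the support to $m(m+1)/2+l+1$ points. An additive version of (2) is the stopping rule in the algorithm of Schmid et al. (2026), whose support bound for $\varepsilon$-optimal designs is still Carathéodory's.

Condition (2) is stronger than high efficiency. Convexity and homogeneity give $\Psi(M')\ge\Psi(M)-\ln\operatorname{tr}G(M)M'$, so (2) implies that the efficiency $\exp(\inf_\Xi\Psi-\Psi[M(\xi)])$ is at least $1-\varepsilon$. The converse fails. Let the $f(x)$ be the coordinate vectors, give one of them weight $1/(Km)$ with $K>1$, and divide the rest equally. The D-efficiency is at least $K^{-1/m}$, while $\max_x\delta(x,\xi)=K$.

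The closest earlier results are these.

- Without constraints, $O(m/\varepsilon)$ points are known to suffice for the D-criterion. This follows from the analysis of the exchange method by Madan et al. (2019); see also Bhaskara, Mahabadi and Vakilian (2023). Thus the case $l=0$ of Theorem 1 below is not new. Ahipaşaoğlu (2015) studies the unconstrained A-criterion.
- With constraints, Lau and Zhou (2022) bound the efficiency of rounded designs under knapsack restrictions. Such bounds do not give (2).
- Spectral sparsification can preserve linear equations (Lau, Wang and Zhou 2024; Friedland 2026, Theorem 3.1). Applied to a D-optimal design, Friedland's theorem gives (2) with $l+O(m/\varepsilon^2)$ points. This deduction uses the monotonicity of $M\mapsto M^{-1}$. It does not carry over to the A-criterion, whose function $\delta$ involves $M^{-2}$.

Theorem 1 obtains the order $l+m/\varepsilon$ for the D-criterion, with explicit constants. Theorem 2 obtains the same order for the whole class of criteria defined below, with a constant independent of the model and of the constraints. Theorem 3 gives lower bounds.

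We bound the support through second-order conditions at a minimum of a nonconvex function. This general idea appears in Chen, Xu and Ye (2010) and in Friedland (2026). The device introduced here is to let each weight be inflated inside the criterion, at a price. For Theorem 2 this is done on several scales at once.

## CERTIFIED DESIGNS WITH FEW SUPPORTING POINTS

Throughout, $0<\varepsilon<1$, and $\preceq$ is the usual order on symmetric matrices. We use the following assumptions.

(a) $X$ is a compact metric space, and $f$ and $\varphi$ are continuous.

(b) Some $\xi_0\in\Xi$ has a nonsingular information matrix. If $X$ is infinite, then also $\Phi(\xi_0)<0$.

(c) On the positive definite matrices, $\Psi$ is convex and twice continuously differentiable, $G(M)\succeq0$, and $\Psi(cM)=\Psi(M)-\ln c$.

(d) There is $\gamma\ge1$ such that, for all positive definite $M$ and all symmetric $\Delta$,

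$$\Psi''(M)[\Delta,\Delta]\le\gamma\operatorname{tr}\,[G(M)\Delta M^{-1}\Delta].$$

The D-criterion satisfies (d) with $\gamma=1$. Other criteria are checked in Example 1. Note that (c) implies $G(M)\preceq M^{-1}$, because $M^{1/2}G(M)M^{1/2}$ is nonnegative definite with trace one.

We begin with an auxiliary problem on a finite set $X=\{x_i\}$. Write $f_i=f(x_i)$, $\varphi_i=\varphi(x_i)$, and $M(p)=\sum_i p_if_if_i^T$ for any $p\ge0$.

Take finitely many *terms*, indexed by $\nu$. A term consists of a criterion $\Psi_\nu$ satisfying (c), with $G_\nu=-\nabla\Psi_\nu$, and of numbers $\alpha_\nu>0$, $R_\nu\ge0$, $a_\nu>0$, $b_\nu\ge0$. At least one $\Psi_\nu$ must be the D-criterion. Put $A=\sum_\nu\alpha_\nu$ and

$$y_\nu(\sigma)=a_\nu\int_0^\sigma e^{(b_\nu-1)t}dt,\qquad\text{so that}\qquad y_\nu+y_\nu'=a_\nu+b_\nu y_\nu . \tag{3}$$

For $0\le\sigma_{\nu i}\le R_\nu$, define the inflated weights $w_{\nu i}=e^{\sigma_{\nu i}}p_i$ and the matrices $W_\nu=M(w_\nu)$. Then

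$$M(p)\preceq W_\nu\preceq e^{R_\nu}M(p). \tag{4}$$

The auxiliary problem is to minimize

$$J(p,\sigma)=\sum_\nu\alpha_\nu\Big\{\Psi_\nu(W_\nu)+\sum_i\int_0^{\sigma_{\nu i}}y_\nu(t)\,dt\Big\}+A\sum_ip_i \tag{5}$$

over these $\sigma$ and over all $p\ge0$ with $\sum_i p_i\varphi_i\le0$ and $M(p)$ nonsingular.

The minimum is attained. Indeed, the domain is nonempty by (b), and (c) gives $\Psi_\nu(W_\nu)\ge\text{const}-\ln\sum_i p_i$. So on a sublevel set of $J$, the sum $\sum_i p_i$ stays in a compact subset of $(0,\infty)$. The D-term and (4) then keep $|M(p)|$ away from zero. Hence sublevel sets are compact.

Fix a minimizer whose support $S=\{i:p_i>0\}$ has the fewest elements. At this minimizer put

$$\lambda_{\nu i}=w_{\nu i}f_i^TG_\nu(W_\nu)f_i,\qquad h_{\nu i}=a_\nu+b_\nu\lambda_{\nu i},$$

$$H_{\nu,ij}=w_{\nu i}w_{\nu j}\,\Psi_\nu''(W_\nu)[f_if_i^T,f_jf_j^T].$$

We call the $\lambda_{\nu i}$ *shares*. They are nonnegative and $\sum_i\lambda_{\nu i}=1$. Each $H_\nu$ is nonnegative definite.

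Call $i$ *free for $\nu$* if $\lambda_{\nu i}<y_\nu(R_\nu)$. We have $\partial J/\partial\sigma_{\nu i}=\alpha_\nu[y_\nu(\sigma_{\nu i})-\lambda_{\nu i}]$, and $y_\nu$ increases strictly from $y_\nu(0)=0$. Therefore a free index satisfies

$$\sigma_{\nu i}<R_\nu,\qquad \lambda_{\nu i}=y_\nu(\sigma_{\nu i}),\qquad h_{\nu i}-\lambda_{\nu i}=y_\nu'(\sigma_{\nu i})>0. \tag{6}$$

Let $c_{\nu i}=h_{\nu i}/(h_{\nu i}-\lambda_{\nu i})$ if $i$ is free for $\nu$, and $c_{\nu i}=1$ otherwise. Finally put

$$D_i=\sum_{\nu:\ i\text{ free for }\nu}\alpha_\nu\frac{c_{\nu i}^2\lambda_{\nu i}^2}{h_{\nu i}},\qquad K_{ij}=\sum_\nu\alpha_\nu c_{\nu i}c_{\nu j}H_{\nu,ij}.$$

**LEMMA 1.** *Let $X$ be finite and let (b) hold.*

*I. The vector $p$ is a design in $\Xi$. There is $u\ge0$ with $u^T\sum_i p_i\varphi_i=0$ such that*

$$\sum_\nu\alpha_\nu e^{\sigma_{\nu i}}f_i^TG_\nu(W_\nu)f_i\le A(1+u^T\varphi_i)\quad\text{for all }i, \tag{7}$$

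*with equality for $i\in S$.*

*II. Let $z\ne0$ be supported in $S$ and satisfy $\sum_i p_iz_i\varphi_i=0$. Then $z_if_i\ne0$ for some $i$, and*

$$\sum_iD_iz_i^2\le z^TKz. \tag{8}$$

*III. Let $T\subset S$, and suppose $D_i>0$ on $T'=\{i\in T:f_i\ne0\}$. Then*

$$|T|\le l+\sum_{i\in T'}K_{ii}/D_i. \tag{9}$$

*Proof.* I. We have $J(cp,\sigma)-J(p,\sigma)=-A\ln c+A(c-1)\sum_i p_i$. This is minimal at $c=1$, so $\sum_i p_i=1$. The constraints on $p$ are linear, so Kuhn–Tucker multipliers exist. Writing them as $Au$ gives the remaining assertions.

II. The path $p_i(t)=p_i(1+tz_i)$ is feasible for small $|t|$. If all $z_if_i$ vanished, $J$ would be affine along this path, hence constant. Following it until the first weight vanishes would give a minimizer with smaller support. This proves the first assertion.

Now put $\zeta_{\nu i}=c_{\nu i}z_i$ and $\eta_{\nu i}=\zeta_{\nu i}-z_i$, and also move $\sigma_{\nu i}$ to $\sigma_{\nu i}+t\eta_{\nu i}$. If $\eta_{\nu i}\ne0$, then $i$ is free for $\nu$ and $\lambda_{\nu i}>0$, so $0<\sigma_{\nu i}<R_\nu$ by (6). The joint path is therefore feasible for small $|t|$.

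Fix $\nu$ and drop it from the notation. At $t=0$,

$$w_i'=w_i\zeta_i,\qquad w_i''=w_i(2z_i\eta_i+\eta_i^2)=w_i(2\zeta_i\eta_i-\eta_i^2).$$

The second derivative of the expression in braces in (5) is

$$\zeta^TH\zeta-\sum_i\lambda_i(2\zeta_i\eta_i-\eta_i^2)+\sum_iy'(\sigma_i)\eta_i^2 .$$

For free $i$ we have $\eta_i=\lambda_i\zeta_i/h_i$ and $y'(\sigma_i)=h_i-\lambda_i$. For all other $i$ we have $\eta_i=0$. So this derivative equals

$$\zeta^TH\zeta-\sum_{i\text{ free}}\lambda_i^2\zeta_i^2/h_i .$$

Multiplying by $\alpha_\nu$ and summing over $\nu$ gives the second derivative of $J$, which is nonnegative. This is (8).

III. The vectors $z$ supported in $T$ with $\sum_i p_iz_i\varphi_i=0$ form a space of dimension at least $|T|-l$. By II, restriction to $T'$ is injective on this space. Indices with $f_i=0$ contribute nothing to (8). By the Courant–Fischer theorem, the nonnegative definite matrix $(K_{ij}/\sqrt{D_iD_j})_{i,j\in T'}$ has at least $|T|-l$ eigenvalues not smaller than one. Taking its trace gives (9). (For this count, compare Friedland 2026, Lemma 2.1.) ∎

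**THEOREM 1.** *Let (a) and (b) hold, let $\Psi$ be the D-criterion, and put $n=m/\varepsilon$.*

*I. There is an $\varepsilon$-certified design $\xi$ with at most $s^*$ supporting points, where $s^*\ge n$ is the root of*

$$s^*-n-n\ln(s^*/n)=l. \tag{10}$$

*This root satisfies*

$$s^*\le\min\Big\{\,n+l+\sqrt{2nl},\ \ \frac{e}{e-1}(n+l)\Big\}. \tag{11}$$

*At every supporting point of $\xi$, with $u$ as in (2),*

$$\delta(x,\xi)\ge(1-\varepsilon)\,[1+u^T\varphi(x)]. \tag{12}$$

*II. If the values of $\varphi$ lie on $g$ closed half-lines from the origin, then (2) and (12) can be met with at most $n+g$ points.*

*Proof.* First let $X$ be finite. Fix $0<\kappa<1$ and use a single term, the D-criterion, with

$$\alpha=1,\qquad R=-\ln(1-\varepsilon),\qquad a=\kappa/m,\qquad b=\varepsilon^{-1}\ln(1/\kappa).$$

Let $\xi$ be the design $p$ of Lemma 1. By (4),

$$(1-\varepsilon)\,\delta(x_i,\xi)\le m^{-1}e^{\sigma_i}f_i^TW^{-1}f_i\le(1-\varepsilon)^{-1}\delta(x_i,\xi).$$

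Hence (7) gives (2) and (12).

We now count the support, $s=|S|$. Since $1-e^{-t}\le t$,

$$m[a+by(R)]=\kappa\Big[1+b\int_0^Re^{-t}e^{bt}dt\Big]\ge\kappa\Big[1+b\int_0^Re^{-t}e^{b(1-e^{-t})}dt\Big]=\kappa e^{b\varepsilon}=1 .$$

So $mh_i\ge1$ for every index that is not free.

For the D-criterion, $H_{ij}=m^{-1}w_iw_j(f_i^TW^{-1}f_j)^2$, and in particular $H_{ii}=m\lambda_i^2$. A free index with $f_i\ne0$ therefore has $D_i>0$ and $K_{ii}/D_i=mh_i$. Apply (9) to the free indices of $S$ and add the others:

$$s\le l+\sum_{i\in S}mh_i=l+\kappa s+n\ln(1/\kappa). \tag{13}$$

If $l>0$, take $\kappa=n/s^*$. Then (10) and (13) give $(1-\kappa)s\le s^*-n=(1-\kappa)s^*$.

If $l=0$, take $\kappa$ so close to one that

$$n\ln(1/\kappa)/(1-\kappa)<\lfloor n\rfloor+1. \tag{14}$$

Then $s\le n=s^*$, because $s$ is an integer.

The left side of (10) increases on $[n,\infty)$. The first bound in (11) follows from $\ln(1+t+t^2/2)\le t$ with $t=\sqrt{2l/n}$. The second follows from $n\ln(s^*/n)\le s^*/e$.

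For part II, choose $\kappa$ as in (14). Call $i\in S$ small if $mh_i<1$. Small indices are free. Suppose two small indices $i,j$ have $\varphi_i,\varphi_j$ on the same half-line. Then there is $z\ne0$, supported in $\{i,j\}$, with $z_iz_j\le0$ and $p_iz_i\varphi_i+p_jz_j\varphi_j=0$. Since $K_{ij}\ge0$, (8) gives

$$\sum_{k\in\{i,j\}}(h_k^{-1}-m)\,c_k^2\lambda_k^2z_k^2\le0 .$$

This forces $z_if_i=z_jf_j=0$, contrary to Lemma 1, II. So there are at most $g$ small indices. Every other index of $S$ has $\lambda_i\ge(1-\kappa)/(bm)$. The shares sum to one, so by (14) there are at most $n$ such indices.

Now let $X$ be infinite. By Carathéodory's theorem we may assume that $\xi_0$ has finite support. Choose increasing finite sets $X_k$ that contain this support and have dense union. Let $(\xi_k,u_k)$ be the pair constructed on $X_k$. With a constant $C_0$ independent of $k$,

$$0\le d(x,\xi_k)\le C_0[1+u_k^T\varphi(x)],\qquad x\in X_k. \tag{15}$$

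Integrate (15) against $\xi_0$. Since $\Phi(\xi_0)<0$, the $u_k$ are bounded. Also $\operatorname{tr}M^{-1}(\xi_k)M(\xi_0)\le C_0$, so the matrices $M^{-1}(\xi_k)$ are bounded.

The support sizes are bounded, so along a subsequence the points, weights and multipliers all converge. The limit design is feasible, is nonsingular, and obeys the same support bound. By continuity, (2) holds on $\bigcup_k X_k$ and hence on $X$. Each supporting point of the limit is a limit of supporting points, so (12) holds too. ∎

For a general criterion, (4) no longer allows a pointwise comparison of $G(W)$ with $G(M)$ up to a factor. The following comparison in mean square takes its place.

**LEMMA 2.** *Let (c) and (d) hold, let $M$ be positive definite, and let $M\preceq W\preceq(1+\rho)M$. If $\sum_iv_iv_i^T\preceq M$, then*

$$\sum_i\Big(\sqrt{v_i^TG(W)v_i}-\sqrt{v_i^TG(M)v_i}\Big)^2\le\gamma^2\rho^2/4 .$$

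*Proof.* Put $\Delta=W-M$, $M_t=M+t\Delta$ and $G_t=G(M_t)$ for $0\le t\le1$. For fixed $t$, the form

$$Q(Y,Z)=\operatorname{tr}G_tYM_t^{-1}Z$$

is symmetric and nonnegative on symmetric matrices. Since $0\preceq\Delta\preceq\rho M_t$, we have $\Delta M_t^{-1}\Delta\preceq\rho^2M_t$, and so $Q(\Delta,\Delta)\le\rho^2$.

Convexity, the Cauchy–Schwarz inequality and (d) give

$$|\Psi''(M_t)[\Delta,Z]|\le\gamma\rho\,Q(Z,Z)^{1/2}.$$

Hence there is a symmetric $Y$ with $Q(Y,Y)\le\gamma^2\rho^2$ and $\Psi''(M_t)[\Delta,Z]=Q(Y,Z)$ for all symmetric $Z$. Put $E=M_t^{-1}YG_tYM_t^{-1}$. Taking $Z=vv^T$, we obtain

$$\Big|\frac{d}{dt}v^TG_tv\Big|=|v^TG_tYM_t^{-1}v|\le(v^TG_tv)^{1/2}(v^TEv)^{1/2}.$$

Moreover, $\sum_iv_i^TEv_i\le\operatorname{tr}EM_t=Q(Y,Y)\le\gamma^2\rho^2$.

For any $\eta>0$, the curve with coordinates $(v_i^TG_tv_i+\eta)^{1/2}$ therefore has Euclidean speed at most $\gamma\rho/2$. Integrate over $[0,1]$ and let $\eta\to0$. ∎

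**THEOREM 2.** *Let (a)–(d) hold. Then there is an $\varepsilon$-certified design with at most*

$$2l+C\gamma^2m/\varepsilon$$

*supporting points, where $C$ is an absolute constant. One may take $C=2^{21}$.*

*Proof.* First let $X$ be finite. Put $n=2^{12}\gamma^2m/\varepsilon$ and choose an integer $L$ with $16^L\ge8m$. For $j=0,\dots,L$ let

$$\theta_j=8^{-j}/n,\qquad \rho_j=4^{-j}/(2\gamma).$$

Use the following terms, all with $b=0$, so that $y(\sigma)=a(1-e^{-\sigma})$.

| Criterion | $\alpha$ | $1-e^{-R}$ | $a$ | Shares | $i$ is free when |
|---|---|---|---|---|---|
| $\Psi$ | $1$ | $0$ | $1$ | $\pi_i$ | never |
| D | $\varepsilon/2$ | $1/2$ | $2/n$ | $t_i$ | $t_i<1/n$ |
| $\Psi$, for $j=0,\dots,L$ | $2^{-j}\varepsilon/4$ | $\rho_j$ | $\theta_j/\rho_j$ | $\lambda_{ji}$ | $\lambda_{ji}<\theta_j$ |

Here $A\le1+\varepsilon$, and every $e^{R_\nu}$ is at most 2. For a free index, $c_{\nu i}=e^{\sigma_{\nu i}}$. Hence $1\le c_{\nu i}\le2$ in all cases.

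Let $\xi$ be the design $p$ of Lemma 1, and write $M=M(p)$. All summands in (7) are nonnegative, and the first is $\delta(x_i,\xi)$. Since $(1-\varepsilon)A\le1$, condition (2) holds. It remains to bound $|S|$.

*Comparison of shares.* Put $\tau_i=p_if_i^TM^{-1}f_i$. By (4),

$$\tau_i\le2mt_i,\qquad \lambda_{\nu i}\le w_{\nu i}f_i^TW_\nu^{-1}f_i\le2\tau_i . \tag{16}$$

Let $e_{ji}=|\sqrt{\lambda_{ji}}-\sqrt{\pi_i}|$ and $v_i=\sqrt{p_i}\,f_i$. Since $1-e^{-\sigma_{ji}/2}\le\rho_j$,

$$e_{ji}\le\rho_j\sqrt{\lambda_{ji}}+\Big|\sqrt{v_i^TG(W_j)v_i}-\sqrt{v_i^TG(M)v_i}\Big|.$$

We have $M\preceq W_j\preceq(1+2\rho_j)M$. Lemma 2 and the triangle inequality give

$$\sum_ie_{ji}^2\le(\rho_j+\gamma\rho_j)^2\le16^{-j}. \tag{17}$$

If $\tau_i>0$, Lemma 2 also applies to the single vector $v_i/\sqrt{\tau_i}$. Together with (16), this gives $e_{ji}\le(\sqrt2+\gamma)\rho_j\sqrt{\tau_i}\le2\cdot4^{-j}\sqrt{\tau_i}$. The same bound is trivial if $\tau_i=0$. In particular,

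$$e_{Li}^2\le8m\,16^{-L}t_i\le t_i . \tag{18}$$

*Exceptional indices.* Let $T$ be the set of $i\in S$ such that

$$t_i<1/n,\qquad \pi_i\le\theta_0/4,\qquad e_{ji}\le\sqrt{\theta_j}/12\quad(j=0,\dots,L).$$

The first condition fails for at most $n$ indices, and the second for at most $4n$. By (17), the third fails at level $j$ for at most $144\cdot2^{-j}n$ indices. Thus

$$|S\setminus T|\le293\,n. \tag{19}$$

*The remaining indices.* Each $i\in T$ is free for the D-term. Let $\omega_i$ be the largest share of $i$ among the terms for which it is free, so that $t_i\le\omega_i$. We claim that

$$\pi_i\le4\omega_i,\qquad \lambda_{ji}\le8\omega_i\quad(j=0,\dots,L). \tag{20}$$

Let $k$ be the largest $j\le L$ with $\pi_i\le\theta_j/4$. For $j\le k$,

$$\sqrt{\lambda_{ji}}\le(1/2+1/12)\sqrt{\theta_j}<\sqrt{\theta_j}.$$

So $i$ is free at these levels, and $\lambda_{ji}\le\omega_i$.

If $k<L$, then $\pi_i>\theta_k/32$, and hence $e_{ki}\le\sqrt{\pi_i}/2$. This gives $\pi_i\le4\lambda_{ki}\le4\omega_i$. If $k=L$, then (18) gives $\sqrt{\pi_i}\le\sqrt{\lambda_{Li}}+\sqrt{t_i}\le2\sqrt{\omega_i}$.

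Finally, for $j>k$ we have $\theta_j<4\pi_i$. So $e_{ji}\le\sqrt{\pi_i}/6$ and $\lambda_{ji}\le2\pi_i\le8\omega_i$. This proves (20).

*The count.* The ratio $\alpha/a$ equals $\varepsilon n/(8\gamma)$ at every level $j$, and equals $\varepsilon n/4$ for the D-term. Therefore

$$D_i\ge\frac{\varepsilon n}{8\gamma}\,\omega_i^2,\qquad i\in T.$$

The right side is positive when $f_i\ne0$, because then $t_i>0$.

On the other hand, (d), (16) and (20) give, for every term and every $i\in T$,

$$c_{\nu i}^2H_{\nu,ii}\le4\gamma\,\lambda_{\nu i}\,w_{\nu i}f_i^TW_\nu^{-1}f_i\le4\gamma\cdot8\omega_i\cdot4m\omega_i .$$

Since $A\le2$, we get $K_{ii}\le256\gamma m\omega_i^2$. By the choice of $n$, $K_{ii}/D_i\le1/2$ for all $i\in T$ with $f_i\ne0$. Now (9) gives $|T|\le l+|T|/2$. With (19),

$$|S|\le2l+293n\le2l+2^{21}\gamma^2m/\varepsilon .$$

For infinite $X$, note that the D-term in (7), together with (4), gives (15) with $C_0=8m/\varepsilon$. The limiting argument of Theorem 1 then preserves (2) and the support bound. ∎

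*Remark.* The number $l$ enters these proofs only through the rank of the equations $\sum_i p_iz_i\varphi_i=0$. It may therefore be replaced by the dimension of the span of the constraint functions. On a finite $X$, an equality constraint thus counts once. Also, Carathéodory's reduction within the support preserves $M$ and $\Phi$, hence (2) and (12). So each of our bounds may be replaced by its minimum with $m(m+1)/2+l+1$.

Kiefer's criterion of order $q>0$ is $\Psi(M)=q^{-1}\ln\operatorname{tr}M^{-q}$. The case $q=1$ is the A-criterion, and we identify $q=0$ with the D-criterion.

**THEOREM 3.** *Fix $\varepsilon$, and let $k$ be the largest integer smaller than $1/\varepsilon$. For all sufficiently large $m$ and all $l\ge0$ there is a problem with finite $X$, satisfying (a) and (b), with the following property. For every $q\ge0$, each design that is $\varepsilon$-certified for Kiefer's criterion of order $q$ has at least*

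$$l+(k-o(1))\,m$$

*supporting points. Here $o(1)\to0$ as $m\to\infty$, uniformly in $l$ and $q$.*

*Proof.* The set $X$ consists of a main part and of $l$ extra points at which $f=0$. The constraints require weight at least $1/(2l)$ at each extra point. Every feasible design thus uses all the extra points. It gives the main part weight at most $\beta$, where $\beta=1/2$ if $l>0$ and $\beta=1$ if $l=0$.

If $k=1$, let the main part be the $m$ coordinate vectors. A nonsingular design uses them all.

For $k\ge2$ we adapt the Steiner frames of Fickus, Mixon and Tremain (2012). We use two known facts.

- For all sufficiently large $v\equiv k\pmod{k(k-1)}$, a set of $v$ elements has $(v-1)/(k-1)$ partitions into blocks of size $k$ such that each pair of elements lies in exactly one block (Ray-Chaudhuri and Wilson 1973).
- A Hadamard matrix of order $P+1$ exists for every prime $P\equiv3\pmod4$ (Paley 1933). By the prime number theorem for progressions, the ratio of consecutive such orders tends to one.

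Take the largest $v\equiv k\pmod{k(k-1)}$ with $v(v-1)\le k(k-1)m$. Take the largest Hadamard order $r\le(v-1)/(k-1)$. As $m\to\infty$,

$$vr/m\to k,\qquad r^2/m\to\frac{k}{k-1}>\frac1{1-\varepsilon}. \tag{21}$$

Keep $r$ of the partitions and identify their $vr/k\le m$ blocks with coordinates of $R^m$. For each element and each row of the Hadamard matrix, form a unit vector by placing that row, divided by $\sqrt r$, on the $r$ blocks containing the element. These $vr$ vectors, together with the unused coordinate vectors, form the main part.

Distinct vectors of the main part have scalar product at most $1/r$ in absolute value. Also

$$I=\sum_xc_xf(x)f^T(x),\qquad \sum_xc_x=m, \tag{22}$$

where $c_x=1/k$ for the first $vr$ vectors and $c_x=1$ for the added coordinate vectors.

Suppose an $\varepsilon$-certified design $\xi$, with matrix $M$, omits a point $x$ of the main part. Then $f^T(x)Mf(x)\le\beta/r^2$, and so $d(x,\xi)\ge r^2/\beta$.

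Let $\Lambda$ be the maximum of $f^TM^{-q-1}f$ over the main part, attained at $x'$. Jensen's inequality for unit vectors, together with (22), gives

$$d(x,\xi)\le\Lambda^{1/(q+1)},\qquad \operatorname{tr}M^{-q}\le m\Lambda^{q/(q+1)} .$$

Hence $\delta(x',\xi)=\Lambda/\operatorname{tr}M^{-q}\ge r^2/(\beta m)$.

Integrate (2) against the feasible design with weight $\beta$ at $x'$ and the required weights at the extra points. This gives $(1-\varepsilon)r^2/m\le1$, which contradicts (21) for large $m$. So $\xi$ has at least $vr+l$ supporting points. ∎

*Remark.* Since $k\ge1/(2\varepsilon)$, the order $l+m/\varepsilon$ cannot be improved for any fixed Kiefer criterion when $m$ is large in terms of $\varepsilon$. Since also $k\ge(1-\varepsilon)/\varepsilon$, the bound (11) is within the factor $e/(e-1)<1.59$ of the worst case, in the limit $m\to\infty$ followed by $\varepsilon\to0$. In the same limit it is asymptotically exact if $l\varepsilon/m$ tends to zero or to infinity.

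We do not know whether $m/\varepsilon+l$ points always suffice for the D-criterion. The proofs establish existence and give no efficient algorithm. The constant in Theorem 2 has not been optimized, and nonsmooth criteria such as the E-criterion are not covered.

*Example 1.* We check (d) for the usual criteria. Their convexity is classical (see Pukelsheim 1993), and the rest of (c) is immediate.

For a linear criterion $\Psi=\ln\operatorname{tr}BM^{-1}$, with $B\succeq0$ and $B\ne0$, we have $G=M^{-1}BM^{-1}/\operatorname{tr}BM^{-1}$ and

$$\Psi''[\Delta,\Delta]=2\operatorname{tr}G\Delta M^{-1}\Delta-(\operatorname{tr}G\Delta)^2 .$$

So $\gamma=2$. This covers the A- and c-criteria and the average prediction variance.

For a subsystem of parameters, let $\Psi=r^{-1}\ln|V|$, where $V=B^TM^{-1}B$ and $B$ is an $m\times r$ matrix of rank $r$. With primes denoting derivatives in the direction $\Delta$,

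$$\Psi''[\Delta,\Delta]\le r^{-1}\operatorname{tr}V^{-1}V''=2\operatorname{tr}G\Delta M^{-1}\Delta .$$

Again $\gamma=2$.

For Kiefer's criterion of order $q>0$, we have $G=M^{-q-1}/\operatorname{tr}M^{-q}$. Work in an eigenbasis of $M$, and let $\mu_i$ be the eigenvalues of $M^{-1}$. The divided-difference formula for the derivative of a matrix function gives

$$\Psi''[\Delta,\Delta]\le\frac1{\operatorname{tr}M^{-q}}\sum_{i,j}\Delta_{ij}^2\,\mu_i\mu_j\,\frac{\mu_i^{q+1}-\mu_j^{q+1}}{\mu_i-\mu_j},$$

where the quotient is read as a derivative when $\mu_i=\mu_j$. The quotient is at most $(q+1)(\mu_i^q+\mu_j^q)$. So $\gamma=2(q+1)$.

*Example 2.* Take the D-criterion under (a) and (b). With a single cost constraint, $\varphi$ is real-valued and its values lie on two half-lines. Part II of Theorem 1 gives an $\varepsilon$-certified design with at most $m/\varepsilon+2$ points.

Suppose instead that $X$ is finite and the constraints prescribe the weights of $g$ strata that partition $X$. Then $\varphi$ takes at most $g$ values, and $m/\varepsilon+g$ points suffice.

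For general constraints with $m=200$, $l=20$ and $\varepsilon=0.05$, formula (11) gives at most $4420$ points. Carathéodory's bound is $20121$.
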